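# The Fibres of Flow Matching Are Gaussian: Seed Selection and Inversion for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching turns a Gaussian seed into a sample through an ODE that is reversible at every time $t<1$. At $t=1$ many seeds can merge. We describe the seeds that select a given sample for every compactly supported data law, with no smoothness, reach, separation or capture assumption. Given the sample $y$, the seed is the image of a standard Gaussian vector in $\mathbb R^{m(y)}$ under an injective $1$-Lipschitz map. The distance between two trajectories of this fibre, divided by $1-t$, increases to the distance between their Gaussian coordinates. Running the ODE backward from a slightly noised sample recovers this conditional law. The fibre dimension $m(y)$ is at most the local codimension of the data. Among points of positive and finite upper $k$-density, it equals $d-k$ exactly on the $k$-rectifiable part. The proofs rest on a dimension-free second-order energy identity for the inverse flow. For separated classes, classifier-free guidance preserves the fibre dimension and reweights the Gaussian coordinates by a bounded density.

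## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023) and deterministic diffusion samplers (Song et al., 2021) assign a sample to each Gaussian seed. Practice uses this assignment in both directions. Generation runs it forward, usually with classifier-free guidance (CFG; Ho and Salimans, 2021). Editing and interpolation run it backward to recover a seed.

Distribution-level theory identifies the law of the output but does not describe the assignment. Particle-level theory has begun to do so. Cai, Su, and Wang (2026) showed that trajectories approach the data mean, then the convex hull, and then, once captured, a neighborhood of an isolated cluster at rate $O(1-t)$. They ask for a theory of how the destination is selected that does not presuppose capture.

We study selection at the level of a single sample: *which seeds produce it, and how are they distributed?* The answer has the same form for all data. The flow splits the seed into the sample and an exactly Gaussian remainder. Our results are the following.

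- *Gaussian splitting.* For almost every sample, the conditional law of the seed lives on one basin of trajectories. In the metric induced by the flow, this basin is a complete Euclidean space carrying the standard Gaussian measure. Noisy inversion converges to this law.
- *Fibre dimension and data geometry.* The fibre dimension is bounded by the local codimension, and equality detects rectifiability. This yields invertibility for large classes of singular laws, and a necessary and sufficient condition in codimension one.
- *A second-order estimate for all data.* The first and second derivatives of the rescaled inverse flow have total mean square at most $d$, at every noise level.
- *Guidance.* For separated classes, the guided fibres are parametrized by the unguided ones.

The closest works concern special geometries. Wan et al. (2025) prove terminal convergence for regular supports, including manifolds and finite sets. For finite supports, Pierret et al. (2026) show that the preimage of an atom is open and simply connected, and Biccari et al. (2026) analyze the late-time dynamics. We go further in two ways. First, we allow arbitrary laws, including fractal, non-doubling and mixed-dimensional ones. Second, we identify the metric and the measure on each fibre.

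The terminal map is also the heat-flow transport of Kim and Milman (2012). Lipschitz bounds for it require assumptions on the target (Mikulincer and Shenfeld, 2023), and it is generally not an optimal transport map (Lavenant and Santambrogio, 2022). Two of our results nevertheless have counterparts in optimal transport. Theorem 3.2 resembles the Sobolev estimates of Kolesnikov (2013), and Corollary 4.4(i) uses the hypothesis of McCann (1995).

**Table 1.** Main results.

| Result | Data | Conclusion |
|---|---|---|
| Theorem 3.2 | arbitrary | second-order bound for the inverse flow |
| Proposition 4.1 | arbitrary, every seed | basins are isometric to closed convex sets |
| Theorem 4.2 | arbitrary | fibres are standard Gaussian spaces |
| Theorem 4.3 | arbitrary | fibre dimension, codimension and rectifiability |
| Theorem 5.1 | separated classes | guidance preserves the fibre dimension |

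**Paper organization.** Section 2 fixes notation and Section 3 introduces the rescaled flow. Sections 4 and 5 treat unconditional and guided sampling. Section 6 covers other schedules, and Section 7 concludes. All proofs are in the appendices.

## 2 Problem Formulation and Notation

### 2.1 Flow Matching

Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$. Write $\gamma_m$ for the standard Gaussian on $\mathbb R^m$, put $\gamma=\gamma_d$, and let $\varphi$ be its density. Let $Y\sim\mu$ and $\xi\sim\gamma$ be independent. The ideal trajectory from the *seed* $s$ solves
$$
\frac{dx_t}{dt}=\frac{\hat y_t(x_t)-x_t}{1-t},\qquad x_0=s,\qquad \hat y_t(x)=\mathbb E[Y\mid tY+(1-t)\xi=x].
\tag{1}
$$
For $t<1$ the map $s\mapsto x_t(s)$ is a diffeomorphism. We write $T(s)=\lim_{t\uparrow1}x_t(s)$ when the limit exists. For $S\sim\gamma$, let $\nu_y$ be the conditional law of $S$ given $T(S)=y$.

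### 2.2 Classifier-Free Guidance

Suppose $\mu=\lambda\mu_c+(1-\lambda)\mu_o$, where $\mu_c$ is the target class and $0<\lambda<1$. Let $\hat y_{t,c}$ be the posterior mean for $\mu_c$. Guidance with scale $w\ge1$ replaces $\hat y_t$ in (1) by $w\hat y_{t,c}-(w-1)\hat y_t$.

### 2.3 Basic Notation

The symbol $|\cdot|$ denotes the Euclidean or Hilbert–Schmidt norm, and $B(y,r)$ is a closed ball. We write $\#$ for push-forward, $\mathcal H^k$ for Hausdorff measure and $W_2$ for the quadratic Wasserstein distance. The lower local dimension and the upper $k$-density are
$$
\underline{\dim}_\mu(y)=\liminf_{r\downarrow0}\frac{\log\mu(B(y,r))}{\log r},\qquad
\Theta^{*k}(y)=\limsup_{r\downarrow0}\frac{\mu(B(y,r))}{r^k}.
$$
A measure is *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many Lipschitz images of $\mathbb R^k$. For $k=0$ this means atomic, and for $k=d$ it means having a density.

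## 3 The Rescaled Flow and Its Inverse

### 3.1 An Expanding Flow

Put $\rho=e^\tau=t/(1-t)$ and
$$
\Phi_\tau(s)=\frac{x_t(s)}{1-t},\qquad \Psi_\tau=\Phi_\tau^{-1},\qquad \Phi_{-\infty}=\mathrm{id}.
$$
Let $p_\tau$ be the density of $X_\tau=\rho Y+\xi$, and define
$$
b_\tau(z)=\mathbb E[\rho Y\mid X_\tau=z],\qquad
n_\tau(z)=z-b_\tau(z)=\mathbb E[\xi\mid X_\tau=z],
$$
$$
A_\tau(z)=Db_\tau(z)=\operatorname{Cov}(\rho Y\mid X_\tau=z).
$$
Equation (1) becomes $dz/d\tau=b_\tau(z)$. Since $\partial_\tau p_\tau+\operatorname{div}(p_\tau b_\tau)=0$, the variable $Z_\tau=\Phi_\tau(S)$ has density $p_\tau$. The next facts are standard consequences of $A_\tau\succeq0$ and of finite kinetic energy.

**Proposition 3.1 (Expansion and terminal map).**

(i) The distance $|\Phi_\tau(s)-\Phi_\tau(s')|$ is nondecreasing in $\tau$. Thus $\Phi_\sigma\circ\Psi_\tau$ is $1$-Lipschitz for $\sigma\le\tau$.

(ii) The limit $T$ exists $\gamma$-a.e., and $T_\#\gamma=\mu$. Moreover,
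$$
U_\tau:=Z_\tau-\rho T(S)=\int_0^\infty e^{-a}\,n_{\tau+a}(Z_{\tau+a})\,da,\qquad \mathbb E|U_\tau|^2\le d.
\tag{2}
$$

(iii) As $\tau\to\infty$, $T(\Psi_\tau X_\tau)\to Y$ in $L^2$. Also $f(T(\Psi_\tau X_\tau))\to f(Y)$ in $L^2$ for every bounded Borel $f$.

### 3.2 A Dimension-Free Second-Order Estimate

The forward flow can stretch without bound, and the derivatives of $b_\tau$ need not be integrable in time. The inverse flow still has uniformly controlled second derivatives.

**Theorem 3.2 (Second-order estimate).** For every $\mu$ and every $\tau$,
$$
\int\bigl(|D\Psi_\tau|^2+|D^2\Psi_\tau|^2\bigr)\,p_\tau\le d.
$$
For $\sigma\le\tau$, the same bound holds for $\Phi_\sigma\circ\Psi_\tau$ with $2d$ in place of $d$.

Appendix B proves both statements of this section. Theorem 3.2 comes from an exact energy identity whose dissipation terms are also used below.

## 4 Fibres of Unconditional Flow Matching

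### 4.1 Basins of Individual Trajectories

By Proposition 3.1(i), the increasing limit
$$
d_\infty(s,s')=\lim_{t\uparrow1}\frac{|x_t(s)-x_t(s')|}{1-t}\in[0,\infty]
$$
always exists. The *basin* of $s$ is $\mathcal B(s)=\{s':d_\infty(s,s')<\infty\}$. It consists of the seeds whose trajectories approach that of $s$ at rate $O(1-t)$. Basins partition $\mathbb R^d$, and $d_\infty$ is a metric on each.

**Proposition 4.1 (Convexity of basins).** Fix any $s\in\mathbb R^d$. As $\tau\to\infty$, the following hold.

(i) Every locally uniform cluster point $G$ of the maps $u\mapsto\Psi_\tau(\Phi_\tau(s)+u)$ is a $1$-Lipschitz map from $\mathbb R^d$ onto $(\mathcal B(s),d_\infty)$.

(ii) Along any sequence of times, the maps $\iota_\tau=\Phi_\tau-\Phi_\tau(s)$ have a subsequence converging pointwise on $\mathcal B(s)$. Every such limit is an isometry from $(\mathcal B(s),d_\infty)$ onto a closed convex subset of $\mathbb R^d$.

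### 4.2 Gaussian Splitting of the Seed

Our main theorem says that, for almost every sample, this convex set is a whole affine space and the measure on it is standard Gaussian.

**Theorem 4.2 (Gaussian splitting).** There is a Borel function $m:\mathbb R^d\to\{0,\dots,d\}$ and, for $\mu$-a.e. $y$, a map $F_y:\mathbb R^{m(y)}\to\mathbb R^d$ with the following properties.

(i) *(Gaussian fibre)* $\nu_y=(F_y)_\#\gamma_{m(y)}$.

(ii) *(Asymptotic isometry)* The image of $F_y$ is a basin on which $T=y$. For all $u,u'$,
$$
\frac{|x_t(F_y(u))-x_t(F_y(u'))|}{1-t}\ \uparrow\ |u-u'|\qquad\text{as }t\uparrow1.
$$
In particular, $F_y$ is injective and $1$-Lipschitz.

(iii) *(Rank formula)* For $\nu_y$-a.e. $s$, exactly $m(y)$ singular values of $Dx_t(s)/(1-t)$ stay bounded. The others tend to infinity.

(iv) *(Noisy inversion)* If $\nu_{y,t}$ is the law of $x_t^{-1}(ty+(1-t)\xi)$, then
$$
\int W_2^2(\nu_{y,t},\nu_y)\,d\mu(y)\longrightarrow0\qquad\text{as }t\uparrow1.
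$$

Proposition 4.1 and Theorem 4.2 are proved in Appendix D. The theorem gives the representation $S=F_Y(W)$, where $Y=T(S)$ and $W$ is conditionally standard Gaussian in dimension $m(Y)$. Almost every $\nu_y$ therefore satisfies the Gaussian concentration, Poincaré and log-Sobolev inequalities with the Gaussian constants, however irregular $\mu$ is.

### 4.3 Fibre Dimension and Data Geometry

**Theorem 4.3 (Dimension and rectifiability).** Let $k\in\{0,\dots,d\}$.

(i) *(Dimension bound)* For $\mu$-a.e. $y$, $\;m(y)\le d-\underline{\dim}_\mu(y)$.

(ii) *(Rigidity)* The restriction of $\mu$ to $R_k=\{y:0<\Theta^{*k}(y)<\infty,\ m(y)=d-k\}$ is $k$-rectifiable.

(iii) *(Equality)* If $E$ is Borel and $\mu|_E$ is $k$-rectifiable, then $m=d-k$ almost everywhere on $E$. Nothing is assumed about $\mu$ outside $E$.

Call $T$ *invertible* if it is injective on a set of full $\gamma$-measure. By Theorem 4.2, this means $m=0$ almost everywhere.

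**Corollary 4.4 (Invertibility).**

(i) If $\mu$ vanishes on Borel sets of Hausdorff dimension at most $d-1$, then $T$ is invertible.

(ii) Suppose $\mu\ll\mathcal H^{d-1}|_E$ with $\mathcal H^{d-1}(E)<\infty$. Then $T$ is invertible if and only if $\mu$ vanishes on every Lipschitz image of $\mathbb R^{d-1}$.

(iii) Whenever $T$ is invertible, $x_t^{-1}(ty)\to T^{-1}(y)$ in $L^2(\mu)$.

Both results are proved in Appendix E.

**Examples.** For the uniform law on the unit sphere, $T(s)=s/|s|$. Each fibre is an open ray, which $d_\infty$ turns into a full line. For a mixture of densities on manifolds of different dimensions, $m$ is the codimension of the component that produced the sample. For a product of $d$ atomless laws on $\mathbb R$, the map $T$ is a product of quantile maps, so $m=0$. Such a product can have arbitrarily small dimension, so the inequality in Theorem 4.3(i) can be strict.

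## 5 Fibres under Classifier-Free Guidance

Cai, Su, and Wang (2026) show that the guidance term is exponentially small near an isolated cluster. We use an estimate of this kind to match guided and unguided trajectories one to one. Let $T_c$, $m_c$ and $F^c_y$ be the objects of Section 4 for $\mu_c$.

**Theorem 5.1 (Guided fibres).** Suppose the supports of $\mu_c$ and $\mu_o$ are at distance $\delta>0$, and let $w\ge1$. The guided terminal map $T_w$ exists almost everywhere. For $(T_w)_\#\gamma$-a.e. $y$ there is an injective map $F^w_y:\mathbb R^{m_c(y)}\to\mathbb R^d$ with the following properties.

(i) *(Same geometry)* For each $u$, the guided trajectory from $F^w_y(u)$ and the conditional trajectory from $F^c_y(u)$ differ by $O(e^{-\delta^2\rho^2/5})$.

(ii) *(Reweighted Gaussian)* Given $T_w(S)=y$, the seed has law $(F^w_y)_\#(h_y\gamma_{m_c(y)})$ for a bounded density $h_y$.

In particular, $T_w$ is invertible whenever $T_c$ is. Appendix F gives the proof.

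## 6 General Time Schedules

Consider an interpolation $\alpha_tY+\sigma_t\xi$ with $\alpha_t/\sigma_t$ increasing from $0$ to $\infty$. In the variables $z=x_t/\sigma_t$ and $\rho=\alpha_t/\sigma_t$, its ideal ODE is again $dz/d\tau=b_\tau(z)$. Our results therefore hold with $(\alpha_t,\sigma_t)$ in place of $(t,1-t)$. This covers the probability-flow ODE of diffusion models and the Kim–Milman map.

## 7 Conclusion

For every compactly supported law, ideal flow matching separates the seed into the sample and a standard Gaussian vector. The dimension of that vector is determined by the linearized flow, bounded by the local codimension, and equal to it on rectifiable data.

Three questions remain open. At points of zero or infinite density we have the rank formula and the dimension bound, but no formula for $m$ in terms of $\mu$ alone. The guided result needs separated classes. Finally, the theory concerns exact velocity fields in continuous time, and does not cover learned fields or discretization.

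## Appendix A. Guide to the Appendix

Appendix B derives the energy identities, and Appendix C derives two auxiliary estimates. Appendix D combines these to prove Theorem 4.2, which is then used in Appendices E and F.

The spatial derivatives of $b_\tau$ are posterior cumulants of $\rho Y$. By compact support, $|D^jb_\tau|\le C_j\rho^{j+1}$. Hence $\Phi_\tau$ and $\Psi_\tau$ have bounded spatial derivatives of each positive order, and they converge with these derivatives to the identity as $\tau\to-\infty$. All mixed derivatives grow at most polynomially in $z$, locally uniformly in $\tau$. This justifies the differentiations and integrations by parts below.

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 3.1

Since $A_\tau\succeq0$, two trajectories $z,z'$ satisfy
$$
\frac{d}{d\tau}|z-z'|^2=2\langle b_\tau(z)-b_\tau(z'),z-z'\rangle\ge0.
\tag{3}
$$
This is (i).

Next, $\frac{d}{d\tau}(e^{-\tau}Z_\tau)=-e^{-\tau}n_\tau(Z_\tau)$ and $\mathbb E|n_\tau(Z_\tau)|^2\le d$. So $e^{-\tau}Z_\tau=x_t(S)/t$ converges almost surely, and (2) follows. Its law is that of $Y+e^{-\tau}\xi$, so the limit has law $\mu$.

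Finally, $\Psi_\tau X_\tau\sim\gamma$, and (2) gives $\|T(\Psi_\tau X_\tau)-Y\|_{L^2}\le2\sqrt d\,e^{-\tau}$. Both variables have law $\mu$. Approximating $f$ in $L^2(\mu)$ by continuous functions proves (iii). ∎

### B.2 An Orthogonality Relation

We regard a smooth function $h_\tau(z)$ as the element $(y,u)\mapsto h_\tau(\rho y+u)$ of $L^2(\mu\otimes\gamma)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. A dot denotes the $\tau$-derivative at fixed $(y,u)$. Put
$$
\eta_\tau=\rho Y-b_\tau(X_\tau)=n_\tau(X_\tau)-\xi.
$$
Then $\mathbb E[\eta_\tau\mid X_\tau]=0$ and $\|\eta_\tau\|^2\le d$. The chain rule gives
$$
\dot h_\tau=(\mathcal Dh)_\tau+Dh_\tau\,\eta_\tau,\qquad \mathcal Dh:=\partial_\tau h+Dh\,b.
\tag{4}
$$

Let $M_a=e^{-a\mathcal N}$ be the Ornstein–Uhlenbeck semigroup in $u$, where $\mathcal N=-\Delta_u+u\cdot\nabla_u$. For an independent $\zeta\sim\gamma$, set
$$
X'=e^{-a}X_\tau+\sqrt{1-e^{-2a}}\,\zeta.
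$$
The pair $(Y,X')$ has the law of $(Y,X_{\tau-a})$, and $X'$ is conditionally independent of $Y$ given $X_\tau$.

For another smooth family $f_\tau(z)$, we have $M_af_{\tau-a}=\mathbb E_\zeta f_{\tau-a}(X')$. This is a function of $X_\tau$, so it is orthogonal to the last term in (4). Hence
$$
(\dot h_\tau,M_af_{\tau-a})=\mathbb E\bigl[(\mathcal Dh)_\tau(X_\tau)\cdot f_{\tau-a}(X')\bigr],\qquad a\ge0.
\tag{5}
$$

### B.3 Proof of Theorem 3.2

The theorem is contained in the following lemma, where $\eta_{-\infty}=0$.

**Lemma B.1 (Energy identities).** Let $-\infty\le\sigma\le\tau$, $g_\tau=\Phi_\sigma\circ\Psi_\tau$ and $J_\tau=Dg_\tau$. Then
$$
\|J_\tau\|^2+2\int_\sigma^\tau\|J\eta\|^2=d,
\tag{6}
$$
$$
\|D^2g_\tau\|^2+\|J_\tau\|^2+\|J_\tau\eta_\tau\|^2+4\int_\sigma^\tau\|\dot J\|^2=d+\|\eta_\sigma\|^2.
\tag{7}
$$

*Proof.* The function $g$ is constant along trajectories. So $\mathcal Dg=0$ and $\dot g=J\eta$. By (5),
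$$
(\dot g_\tau,M_ag_{\tau-a})=0\qquad\text{for all }a\ge0.
$$Differentiate once and twice at $a=0$:
$$
(\dot g,\mathcal Ng+\dot g)=0,\qquad (\dot g,\mathcal N^2g+2\mathcal N\dot g+\ddot g)=0.
$$
Gaussian integration by parts gives $(g,\mathcal Ng)=\|J\|^2$ and $(\dot g,\mathcal N\dot g)=\|\dot J\|^2$. The two relations therefore read
$$
\frac d{d\tau}\|J\|^2=-2\|\dot g\|^2,\qquad
\frac d{d\tau}\bigl(\|\mathcal Ng\|^2+\|\dot g\|^2\bigr)=-4\|\dot J\|^2.
$$
The Gaussian Bochner formula gives $\|\mathcal Ng\|^2=\|D^2g\|^2+\|J\|^2$. Integrate from time $\sigma$, where $J=I$ and $D^2g=0$. ∎

## Appendix C. Auxiliary Tools for the Splitting Theorem

### C.1 Alignment of the Surviving Directions

Write $J_\tau=D\Psi_\tau$ and $J^\sigma_\tau=D(\Phi_\sigma\circ\Psi_\tau)$. Put $\Gamma=J^\top J$ and $\Gamma^\sigma=(J^\sigma)^\top J^\sigma$. The next lemma shows that a direction which survives the backward flow at one point is transported almost isometrically at nearby points.

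**Lemma C.1 (Alignment).** There are numbers $\delta_\sigma\to0$, as $\sigma\to\infty$, such that
$$
(I-\Gamma^\sigma_\tau,\ M_1\Gamma_\tau)\le\delta_\sigma\qquad\text{for all }\tau\ge\sigma.
$$

*Proof.* Redefine $J^\sigma_\tau=I$ for $\tau<\sigma$. Both $J$ and $J^\sigma$ then have operator norm at most one at all times. For $K\in\{J,J^\sigma\}$ put
$$
\mathcal E(K)=\int_{\sigma-1}^\infty\bigl(\|\dot K\|^2+\|K\eta\|^2\bigr)\,d\tau.
$$
Lemma B.1 gives $\mathcal E(J^\sigma)\le2d$. It also gives $\mathcal E(J)\to0$ as $\sigma\to\infty$, since this is the tail of a convergent integral.

Let $C(\tau)=(\Gamma^\sigma_\tau,M_1\Gamma_\tau)$. For $\tau>\sigma$, its derivative is the sum of two terms $(\dot\Gamma_{K,\tau},M_1\Gamma_{L,\tau})$. Here $(K,L)$ is $(J,J^\sigma)$ or $(J^\sigma,J)$, and $\Gamma_K=K^\top K$. In each term we shift the time of $\Gamma_L$ by one. The error is
$$
\bigl|(\dot\Gamma_{K,\tau},M_1(\Gamma_{L,\tau}-\Gamma_{L,\tau-1}))\bigr|
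\le4\|\dot K_\tau\|\int_{\tau-1}^\tau\|\dot L\|.
\tag{8}
$$

Differentiating $\mathcal Dg=0$ in space gives $\mathcal DK=-KA$, so $\mathcal D\Gamma_K=-A\Gamma_K-\Gamma_KA$. Apply (5) with $a=1$ and write $L'=L_{\tau-1}(X')$. We obtain
$$
\begin{aligned}
|(\dot\Gamma_{K,\tau},M_1\Gamma_{L,\tau-1})|
&=2\bigl|\mathbb E\operatorname{tr}\bigl[(L'A^{1/2})(A^{1/2}K^\top)(KL'^\top)\bigr]\bigr|\\
&\le2\|K_\tau\eta_\tau\|\,\bigl(\mathbb E|L'\eta_\tau|^2\bigr)^{1/2}\\
&\le2e\,\|K_\tau\eta_\tau\|\,\|L_{\tau-1}\eta_{\tau-1}\|.
\end{aligned}
\tag{9}
$$
The second line uses that $A_\tau(X_\tau)$ is the covariance of $\eta_\tau$ given $(X_\tau,X')$. For the third, $b_\tau(X_\tau)$ is the conditional mean of $\rho Y$ given this pair. Replacing it by $e\,b_{\tau-1}(X')$ can only increase the mean square error.

Integrate (8) and (9) and apply Cauchy–Schwarz:
$$
|C(\tau)-C(\sigma)|\le 20\sqrt{2d\,\mathcal E(J)}=:\delta_\sigma.
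$$
Finally, $C(\sigma)=\|J_\sigma\|^2\ge\|J_\tau\|^2=(I,M_1\Gamma_\tau)$ by (6). ∎

### C.2 Noisy Inversion

**Lemma C.2.** Theorem 4.2(iv) holds.

*Proof.* Let $S,S'$ be conditionally independent with law $\nu_y$ given their common sample $y\sim\mu$. Let $Z_\tau,Z'_\tau$ be their trajectories. By (2), $\mathbb E|Z_\tau-Z'_\tau|^2\le2d$. By (3), the nonnegative function
$$
\Delta(\tau)=\mathbb E\langle b_\tau(Z_\tau)-b_\tau(Z'_\tau),Z_\tau-Z'_\tau\rangle
$$
is therefore integrable.

Let $\pi_z$ be the law of $Y$ given $X_\tau=z$. These laws form an exponential family. The sum of the two relative entropies between $\pi_z$ and $\pi_{z'}$ is $\langle b_\tau(z)-b_\tau(z'),z-z'\rangle$. Pinsker's inequality gives
$$
\mathbb E\|\pi_{Z_\tau}-\pi_{Z'_\tau}\|_{L^1}\le\sqrt{\Delta(\tau)}.
$$

Fix a $1$-Lipschitz function $f$ with $|f|\le1$, and put $\bar f(y)=\int f\,d\nu_y$. For Borel $\chi$ with $|\chi|\le1$, let $c(z)=\int\chi\,d\pi_z$. Then
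$$
\begin{aligned}
\mathbb E\bigl[(f(\Psi_\tau X_\tau)-\bar f(T\Psi_\tau X_\tau))\chi(Y)\bigr]
&=\mathbb E\bigl[(f(S)-\bar f(T(S)))\,c(Z_\tau)\bigr]\\
&=\mathbb E\bigl[f(S)(c(Z_\tau)-c(Z'_\tau))\bigr]\le\sqrt{\Delta(\tau)}.
\end{aligned}
$$
Take the supremum over $\chi$ and use Proposition 3.1(iii):
$$
e_f(\tau):=\int\Bigl|\int f\,d\nu_{y,t}-\bar f(y)\Bigr|\,d\mu(y)\le\sqrt{\Delta(\tau)}+o(1).
$$
Thus the integral of $e_f$ over $[\tau,\tau+1]$ tends to zero. Also $e_f$ is Lipschitz, because $\|\dot\Psi_\tau\|=\|J_\tau\eta_\tau\|\le\sqrt d$. Hence $e_f(\tau)\to0$.

Using a countable convergence-determining family of such $f$, we get $\nu_{y,t}\to\nu_y$ weakly, in $\mu$-probability. Both families average to $\gamma$. Their second-moment tails are therefore small on average, uniformly in $t$, which gives the stated $W_2$ convergence. ∎

## Appendix D. Proofs for Sections 4.1 and 4.2

### D.1 Proof of Proposition 4.1

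The maps $G_\tau(u)=\Psi_\tau(\Phi_\tau(s)+u)$ are $1$-Lipschitz and send $0$ to $s$, so cluster points exist. For $\sigma\le\tau$, the map $\Phi_\sigma\circ G_\tau$ is also $1$-Lipschitz. A cluster point $G$ therefore satisfies $d_\infty(G(u),G(u'))\le|u-u'|$.

If $s'\in\mathcal B(s)$, then $\iota_\tau(s')$ is bounded and $G_\tau(\iota_\tau(s'))=s'$. Passing to a further subsequence shows that $s'$ lies in the image of $G$. This proves (i).

In particular, $(\mathcal B(s),d_\infty)$ is separable. The maps $\iota_\tau$ are $1$-Lipschitz on it and vanish at $s$, so pointwise convergent subsequences exist. Any limit $\iota$ is an isometry, by the definition of $d_\infty$.

Along a further subsequence $G_\tau\to G$, and then $G\circ\iota=\mathrm{id}$. So $\iota(\mathcal B(s))$ is the fixed-point set of the $1$-Lipschitz map $\iota\circ G$ of $\mathbb R^d$. Such a set is closed, and it is convex by strict convexity of the Euclidean norm. ∎

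### D.2 Proof of Theorem 4.2

Part (iv) is Lemma C.2.

**Step 1: A limiting inverse map.** Let $\mathcal G$ be the set of $1$-Lipschitz maps $\mathbb R^d\to\mathbb R^d$ with the $H^1(\gamma)$ metric. It is a Polish space, and convergence in it implies locally uniform convergence. By Rellich's theorem and the Lipschitz bound, the sets $\{|G(0)|+\|D^2G\|_{L^2(\gamma)}\le N\}$ are compact.

Define the random map
$$
G_\tau(u)=\Psi_\tau(\rho T(S)+u).
$$
It satisfies $G_\tau(U_\tau)=S$. By (2) and Theorem 3.2, the triples $(S,U_\tau,G_\tau)$ are tight. Let $(S,U,G)$ be a limit in law along some $\tau_n\to\infty$.

The law of $S$ does not depend on $n$. Expectations therefore also converge for bounded test functions that are measurable in $s$ and continuous in the other variables (stable convergence; Jacod and Mémin, 1981). We use two such test functions.

The first is the truncated distance from $(U,G)$ to the set $\{(U_{\tau_n},G_{\tau_n})(s):n\ge N\}$, for each $N$. It shows that $(U,G)$ is almost surely a cluster point of $(U_{\tau_n},G_{\tau_n})(S)$. By Proposition 4.1(i), $G$ is then a $1$-Lipschitz map onto $(\mathcal B(S),d_\infty)$.

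The second is the truncated distance $W_2(G_\#\gamma,\nu_{T(s)})$. With Lemma C.2 it gives
$$
G_\#\gamma=\nu_{T(S)}\quad\text{almost surely}.
\tag{10}
$$

Now put
$$
\Gamma=DG^\top DG,\qquad \Gamma^\sigma=D(\Phi_\sigma\circ G)^\top D(\Phi_\sigma\circ G).
$$
Let $(\xi,\xi')$ be standard Gaussian vectors with correlation $e^{-1}$, independent of $(S,U,G)$. For every integer $\sigma$,
$$
\mathbb E\|D^2(\Phi_\sigma\circ G)\|^2_{L^2(\gamma)}\le2d,\qquad
\mathbb E\operatorname{tr}\bigl[(I-\Gamma^\sigma(\xi))\Gamma(\xi')\bigr]\le\delta_\sigma.
\tag{11}
$$
The first bound follows from Theorem 3.2 by lower semicontinuity. The second follows from Lemma C.1, because the functional is bounded and continuous on $\mathcal G$.

**Step 2: The surviving directions are constant.** By Proposition 3.1(i), the matrices $\Gamma^\sigma(u)$ increase with $\sigma$ to a limit $\Gamma^\infty(u)\preceq I$. The law of $(\xi,\xi')$ has a positive density. So (11) implies, almost surely,
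$$
\operatorname{tr}\bigl[(I-\Gamma^\infty(u))\Gamma(u')\bigr]=0\quad\text{for a.e. }(u,u').
$$
Let $V$ be the range of $\int\Gamma\,d\gamma$, with orthogonal projection $P_V$. Integrating in $u'$ shows that $\Gamma^\infty(u)$ is the identity on $V$. On the other hand, $DG$ vanishes on $V^\perp$ almost everywhere. Hence
$$
G=G\circ P_V,\qquad \Gamma^\infty=P_V\quad\text{a.e.}
\tag{12}
$$

**Step 3: There are no folds.** By (11) and Fatou's lemma, there is almost surely a sequence $\sigma\to\infty$ along which $\|D^2(\Phi_\sigma\circ G)\|_{L^2(\gamma)}$ is bounded. Pass to a subsequence on which $\iota_\sigma\to\iota$ on $\mathcal B(S)$, as in Proposition 4.1(ii). Then $\iota_\sigma\circ G$ converges in $\mathcal G$ to $R=\iota\circ G$. By (12),
$$
R\in H^2_{\rm loc},\qquad R=R\circ P_V,\qquad DR^\top DR=P_V.
$$

The image of $R$ is the convex set $K=\iota(\mathcal B(S))$. It is a Lipschitz image of $V$, so its affine hull has dimension at most $\dim V$. Choose orthonormal coordinates on $V$. At almost every point, the vectors $\partial_iR$ are then an orthonormal basis of the direction space of that affine hull.

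Differentiate $\langle\partial_iR,\partial_jR\rangle=\delta_{ij}$. This is allowed because $\partial_iR\in H^1_{\rm loc}\cap L^\infty$. The array $\langle\partial_l\partial_iR,\partial_jR\rangle$ is symmetric in $(l,i)$ and antisymmetric in $(i,j)$, so it vanishes. The second derivatives of $R$ lie in the span of the $\partial_jR$, and hence $D^2R=0$. Thus $R$ is affine, and
$$
d_\infty(G(u),G(u'))=|P_V(u-u')|.
\tag{13}
$$

For $y=T(S)$, set $F_y=G|_V$ and $m(y)=\dim V$. Equations (10), (12) and (13) give (i) and (ii). They hold almost surely, so a suitable $F_y$ exists for $\mu$-a.e. $y$. The formula
$$
m(y)=\tfrac12\iint d_\infty^2\,d\nu_y\,d\nu_y
$$
shows that $m$ is independent of all choices and has a Borel version.

**Step 4: The rank formula.** The singular values of $D\Phi_\tau(s)$ are nondecreasing in $\tau$. Let $\ell(s)$ be the ordered list of the limits of their reciprocals. We have $D\Psi_\tau(X_\tau)=D\Phi_\tau(\Psi_\tau X_\tau)^{-1}$, with $\Psi_\tau X_\tau\sim\gamma$. By Proposition 3.1(iii), the pair
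$$
\bigl(Y,\ \text{singular values of }D\Psi_\tau(X_\tau)\bigr)
$$
converges in law to $(T(S),\ell(S))$.

Along $\tau_n$, it also converges to $T(S)$ together with the singular values of $DG(\xi)$. By (12) and invertibility of $D\Phi_\sigma$, the matrix $DG(\xi)$ has rank $m(T(S))$. So $\ell(S)$ has exactly $m(T(S))$ nonzero entries, which is (iii). ∎

## Appendix E. Proofs for Section 4.3

### E.1 The Dimension Bound

The argument localizes the relation between estimation error and dimension studied by Wu and Verdú (2011). Let $E$ be a Borel set with $\mu(E)>0$. Suppose that $m\ge j$ on $E$, and that $\mu(B(y,r))\le r^\alpha$ for $y\in E$ and $r\le r_0$. For Theorem 4.3(i) it suffices to prove $\alpha\le d-j$.

Put $\chi=\mathbf 1_E(T(S))$. By Theorem 4.2, the total conditional variance of $Z_\tau$ given $T(S)=y$ increases to $m(y)$. Hence $\liminf\mathbb E[\chi|U_\tau|^2]\ge j\mu(E)$. Apply Jensen's inequality to (2) and average in time:
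$$
\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E\bigl[\chi|n_\sigma(Z_\sigma)|^2\bigr]d\sigma\ge j\mu(E).
$$

Also $\operatorname{tr}A_\tau+|n_\tau|^2=\mathbb E[|\xi|^2\mid X_\tau=\cdot\,]$. Proposition 3.1(iii) therefore gives
$$
\mathbb E\bigl[\chi\,(\operatorname{tr}A_\tau+|n_\tau|^2)(Z_\tau)\bigr]\to d\,\mu(E).
$$
Since $\frac d{d\tau}\log p_\tau(Z_\tau)=-\operatorname{tr}A_\tau(Z_\tau)$, these two facts yield
$$
\limsup_{\tau\to\infty}\tau^{-1}\,\mathbb E\bigl[-\chi\log p_\tau(Z_\tau)\bigr]\le(d-j)\mu(E).
$$

Conversely, $p_\tau\le1$. On the event $\{\chi=1,\ |U_\tau|\le\tau\}$, for large $\tau$,
$$
p_\tau(Z_\tau)\le(2\tau e^{-\tau})^\alpha+e^{-\tau^2/2}.
$$
This event has probability tending to $\mu(E)$. The corresponding lower limit is thus at least $\alpha\mu(E)$, and $\alpha\le d-j$. ∎

### E.2 Geometric Tools

For a finite measure $\omega$ and $0<k<d$, put
$$
\Theta_\omega(y,r)=\frac{\omega(B(y,r))}{r^k},\qquad
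\beta_\omega(y,r)^2=\inf_L\frac1{r^{k+2}}\int_{B(y,r)}\operatorname{dist}(x,L)^2\,d\omega(x),
$$
where $L$ ranges over affine $k$-planes. We use two published theorems.

**(T)** (Tolsa, 2015.) If $\omega$ is $k$-rectifiable, then $\int_0^1\beta_\omega(y,r)^2\,\frac{dr}r<\infty$ for $\omega$-a.e. $y$.

**(AT)** (Azzam and Tolsa, 2015, Theorem 1.1 and its extension in Section 7.) Suppose $\omega$ has positive and finite upper $k$-density $\omega$-a.e. If, for some $q\ge0$,
$$
\int_0^1\beta_\omega(y,r)^2\,\Theta_\omega(y,r)^q\,\frac{dr}r<\infty\quad\text{for }\omega\text{-a.e. }y,
$$
then $\omega$ is $k$-rectifiable.

We also use the standard differentiation, density, maximal-function and tangent-plane theorems for Radon measures (Mattila, 1995). Say that $y$ has *growth $M$* if $\mu(B(y,r))\le Mr^k$ for all $r>0$.

**Lemma E.1 (Local tail bound).** Let $0\le k\le d$ and let $y$ have growth $M$. For $r=e^{-\tau}$ and $R\ge1$,
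$$
\mathbb P\bigl(T(S)\in B(y,r),\ |U_\tau|>R\bigr)\le C_dMr^ke^{-R^2/5}.
$$

*Proof.* Consider the path $x(a)=aZ_{\log(1/a)}$ for $0<a\le r$, with $x(0)=T(S)$. Its speed is $|n|$, evaluated along the trajectory. On the event in question, it travels a length at least $Rr$ inside $B=B(y,(R+1)r)$. Hence
$$
\frac1r\int_0^r|n|\,\mathbf 1_{\{x(a)\in B\}}\,da\ge R.
$$
Apply Jensen's inequality with $v\mapsto e^{v^2/4}-1$, first to this average and then to the conditional expectation defining $n$. The probability of the event, multiplied by $e^{R^2/4}-1$, is at most
$$
\sup_{a\le r}\mathbb E\bigl[e^{|\xi|^2/4}\mathbf 1_{\{Y+a\xi\in B\}}\bigr]
\le Mr^k\,\mathbb E\bigl[e^{|\xi|^2/4}(R+1+|\xi|)^k\bigr]\le C_dMr^kR^k.
$$
The claim follows after enlarging $C_d$. ∎

**Lemma E.2 (Flatness in the presence of other mass).** If $0<k<d$ and $\mu|_E$ is $k$-rectifiable, then $\int_0^1\beta_\mu(y,r)^2\frac{dr}r<\infty$ for $\mu$-a.e. $y\in E$.

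*Proof.* Up to a null set, $E$ is a countable union of compact sets $K$ such that $K=\operatorname{supp}(\mu|_K)$ and all points of $K$ have a common growth $M$. Fix one such $K$, and put $\delta(x)=\operatorname{dist}(x,K)$.

Redistribute the mass at each $x\notin K$ according to the normalized restriction of $\mu$ to $K\cap B(x,2\delta(x))$. Together with $\mu|_K$, this gives a finite measure $\omega$ equivalent to $\mu|_K$. So $\omega$ is $k$-rectifiable. For $y\in K$, the triangle inequality gives
$$
\beta_\mu(y,r)^2\le C\beta_\omega(y,3r)^2+\frac8{r^{k+2}}\int_{B(y,r)}\delta^2\,d\mu.
$$
The first term is handled by (T). The $dr/r$ integral of the second is at most
$$
C\int_{K^c}\frac{\delta(x)^2}{|x-y|^{k+2}}\,d\mu(x).
$$
The growth bound gives $\int_K|x-y|^{-k-2}d\mu(y)\le CM\delta(x)^{-2}$. So the last display is integrable over $y\in K$, and is finite almost everywhere. ∎

### E.3 Proof of Theorem 4.3(ii)

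The cases $k=0$ and $k=d$ follow from the density condition. Let $0<k<d$, and define
$$
\vartheta_\tau(z)=\inf_L\mathbb E\bigl[\min\{\operatorname{dist}(\rho Y,L)^2,1\}\mid X_\tau=z\bigr],
$$
with the infimum over affine $k$-planes.

**Fibres make the posterior flat.** Let $s=F_y(u)$ with $m(y)=d-k$. For an orthonormal basis $e_1,\dots,e_{d-k}$, put
$$
z=\Phi_\tau(s),\qquad v_i=\Phi_\tau(F_y(u+e_i))-z.
$$
By Theorem 4.2(ii), the Gram matrix of the $v_i$ tends to the identity. By (3), each function
$$
\kappa_i(\tau)=\langle b_\tau(z+v_i)-b_\tau(z),v_i\rangle
$$
is integrable in $\tau$. Convexity of the log-Laplace transform gives
$$
\log\mathbb E\bigl[e^{\langle v_i,\eta_\tau\rangle}\mid X_\tau=z\bigr]\le\kappa_i.
$$
Since $e^x-1-x\ge\frac13\min\{x^2,1\}$ and $\eta_\tau$ is conditionally centered,
$$
\mathbb E\bigl[\min\{\langle v_i,\eta_\tau\rangle^2,1\}\mid X_\tau=z\bigr]\le6\kappa_i.
$$
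Take $L$ through $b_\tau(z)$ and orthogonal to the $v_i$. Then $\vartheta_\tau(z)\le12\sum_i\kappa_i$ for large $\tau$. Therefore
$$
\int_0^\infty\vartheta_\tau(\Phi_\tau(s))\,d\tau<\infty.
\tag{14}
$$

**From the posterior to the data.** Fix $M$. Let $\Sigma$ be the set of seeds $s$ such that $T(s)\in R_k$ has growth $M$ and the integral (14) is at most $M$. Put $\omega=T_\#(\gamma|_\Sigma)$. As $M\to\infty$, these measures increase to $\mu|_{R_k}$. It suffices to show that $\omega$ is $k$-rectifiable.

For $\omega$-a.e. $y$, the point $y$ has growth $M$, and there is $c\in(0,1]$ with $\omega(B(y,r))\ge c\mu(B(y,r))$ for all $r\le1$. Fix such a $y$. Write $r=e^{-\tau}$, $B=B(y,r)$ and $\Theta=\Theta_\mu(y,r)$.

Assume $C_d\ge1$ in Lemma E.1, and choose $R\ge1$ by $e^{R^2/5}=2C_dM/(c\Theta)$. The seeds in $\Sigma$ with $T(s)\in B$ and $|U_\tau|\le R$ then have measure at least $c\mu(B)/2$.

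For such a seed, $z=\Phi_\tau(s)$ lies within $R+1$ of $\rho y$. Thus $p_\tau(z)\le CMR^kr^k$, and $\varphi(z-\rho x)\ge(2\pi)^{-d/2}e^{-(R+2)^2/2}$ for $x\in B$. Moreover, for any plane $L$,
$$
\beta_\mu(y,r)^2\le9r^{-k}\int_B\min\{\operatorname{dist}(\rho x,L)^2,1\}\,d\mu(x).
$$
Indeed, if $L$ meets $B(\rho y,2)$, all these distances are at most $3$. Otherwise the integrand equals one, while $\beta_\mu^2\le\Theta$.

Combining these bounds gives $\beta_\mu(y,r)^2\le CMe^{R^2}\vartheta_\tau(z)$. Averaging over the selected seeds yields
$$
\beta_\mu(y,r)^2\,\Theta^6\le C_{M,c}\;r^{-k}\int_\Sigma\mathbf 1_{\{|T(s)-y|\le r\}}\,\vartheta_\tau(\Phi_\tau(s))\,d\gamma(s).
$$
Apart from the factor $C_{M,c}$, the right side has integral at most $M^2$ with respect to $d\mu(y)\,d\tau$ over $\tau\ge0$. So $\int_0^1\beta_\mu^2\Theta_\mu^6\,dr/r<\infty$ for $\omega$-a.e. $y$.

Since $\omega\le\mu$, the same holds for $\beta_\omega$ and $\Theta_\omega$. The measure $\omega$ has positive and finite upper density almost everywhere, so (AT) applies. ∎

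### E.4 Proof of Theorem 4.3(iii)

For $\mu$-a.e. $y\in E$, the rescaled measures
$$
\mu_\tau=\rho^k\,\bigl(x\mapsto\rho(x-y)\bigr)_\#\mu
$$
converge vaguely to $\theta\mathcal H^k|_V$, for a $k$-dimensional subspace $V$ and some $0<\theta<\infty$. In particular, $y$ has finite growth and $\underline{\dim}_\mu(y)=k$. Part (i) gives $m(y)\le d-k$. It remains to prove the reverse inequality when $k<d$.

Let $P$ project onto $V$, and put $Q=I-P$. In the coordinate $u=z-\rho y$, the flow is
$$
u'=\tilde b_\tau(u):=b_\tau(\rho y+u)-\rho y.
$$
The posterior at $u$ is proportional to $\varphi(u-x)\,d\mu_\tau(x)$. Vague convergence and the growth bound give, locally uniformly in $u$,
$$
\tilde b_\tau(u)\to Pu,\qquad A_\tau(\rho y+u)\to P.
\tag{15}
$$

**Step 1: A slowly turning plane.** We construct a locally Lipschitz path of matrices $\Lambda_\tau=Q\Lambda_\tau P$, tending to zero, such that for each $R$ the function
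$$
\varepsilon(\tau)=|\Lambda_\tau'|^2+\sup_{|u|\le R}\operatorname{tr}\bigl[(Q-\Lambda_\tau)A_\tau(\rho y+u)(Q-\Lambda_\tau)^\top\bigr]
\tag{16}
$$
is integrable at infinity.

Translate so that $y=0$. For large $\tau$ and any vector $c$, the trace in (16) is at most
$$
C_R\,\rho^{k+2}\int|(Q-\Lambda_\tau)x-c|^2e^{-\rho^2|x|^2/4}\,d\mu(x).
\tag{17}
$$
If $k=0$, take $\Lambda=0$ and $c=0$. Then (17) is integrable by Fubini's theorem.

For $k\ge1$, let $\alpha_n=\beta_\mu(0,e^{-n})$. By Lemma E.2, we may assume $\sum\alpha_n^2<\infty$. The rescaled minimizing planes converge to $V$. So for $n\ge n_0$ the minimizing plane has equation $Qx=\Lambda_nx+c_n$, with $\Lambda_n\to0$ and $e^nc_n\to0$.

On affine functions of $Px$, the $L^2(\mu_{n+1}|_{B(0,1)})$ norm is uniformly equivalent to the norm of the coefficients, by vague convergence. Comparing consecutive planes on $B(0,e^{-n-1})$ gives
$$
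|\Lambda_n-\Lambda_{n+1}|+e^n|c_n-c_{n+1}|\le C(\alpha_n+\alpha_{n+1}).
$$
By telescoping, for $n_0\le l\le n$,
$$
\int_{B(0,e^{-l})}|(Q-\Lambda_n)x-c_n|^2d\mu\le Ce^{-(k+2)l}(\alpha_l+\dots+\alpha_n)^2.
$$

Interpolate the $\Lambda_n$ linearly. For $\tau\in[n,n+1]$, take $c=c_n$ in (17) and split the integral into annuli. For some $c_0>0$ this gives
$$
\varepsilon(\tau)\le C_R\sum_{i=0}^{n-n_0}e^{(k+2)i}\exp\bigl(-\tfrac14e^{2i-2}\bigr)\,(\alpha_{n-i}+\dots+\alpha_{n+1})^2+C_R\exp(-c_0e^{2n}).
$$
The right side is summable in $n$.

**Step 2: Normal distances are almost preserved.** Let $v$ be the difference of two solutions that stay in $B(0,R)$ on $[\sigma,\tau]$, where $\sigma$ is large depending on $R$. Then $v'=\bar Av$, where $\bar A$ is the average of $A$ on the segment joining them.

Put $h=(P+\Lambda^\top)v$. Then $h\in V$ and $v=h+(Q-\Lambda)^\top v$. Consequently,
$$
h'=(P+\Lambda^\top)\bar Ah+(P+\Lambda^\top)\bar A(Q-\Lambda)^\top v+\Lambda'^\top v.
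$$
By (15) and (16), the first term is $h+o(|h|)$ and the others are $O(\sqrt\varepsilon\,|v|)$. Hence
$$
(|h|^2)'\ge|h|^2-C\varepsilon|v|^2,\qquad (|v|^2)'=2\langle v,\bar Av\rangle\le5|h|^2+4\varepsilon|v|^2.
$$
Since $|v|$ is nondecreasing, integration gives
$$
|v(\tau)|^2-|v(\sigma)|^2\le5\bigl|(P+\Lambda_\tau^\top)v(\tau)\bigr|^2+C|v(\tau)|^2\int_\sigma^\infty\varepsilon.
\tag{18}
$$

**Step 3: There is a bounded solution.** Let $u^\tau(\cdot)$ be the solution with $u^\tau(\tau)=0$. We first show that, for almost every $y\in E$, there is $R$ such that
$$
\sup_{\tau\ge\sigma}|u^\tau(\sigma)|\le R
\tag{19}
$$
for arbitrarily large $\sigma$.

Let $f_\sigma(y)=\mathbb E[|U_\sigma|\mid T(S)=y]$, and let $f^*_\sigma$ be its centered maximal function with respect to $\mu$. By (2) and the maximal theorem, the $f^*_\sigma$ are bounded in $L^2(\mu)$. Fatou's lemma gives, for almost every $y$, a number $R_0$ with $f_\sigma^*(y)\le R_0$ for arbitrarily large integers $\sigma$.

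For such a $\sigma$ and any $\tau\ge\sigma$, condition on $T(S)\in B(y,e^{-\tau})$. Markov's inequality gives $|U_\sigma|\le3R_0$ with conditional probability at least $2/3$. Lemma E.1 and positive density give $|U_\tau|\le R_1$ with conditional probability at least $2/3$, for some $R_1=R_1(y)$.

Some seed has both properties. Its solution satisfies $|u(\tau)|\le R_1+1$ and $|u(\sigma)|\le3R_0+1$. The backward flow is $1$-Lipschitz, so (19) holds with $R=3R_0+R_1+2$.

We next claim that, if this $\sigma$ is large enough, then $|u^\tau(\sigma')|<5R$ whenever $\sigma\le\sigma'\le\tau$. Otherwise, take the first $\tau$ for which equality holds at some $\sigma'$. The solutions $u^\tau$ and $u^{\sigma'}$ then stay in $B(0,5R)$ from time $\sigma$ up to times $\tau$ and $\sigma'$, respectively.

By (15), $(Pu^\tau)'=Pu^\tau+o(1)$, where $o(1)$ refers to $\sigma\to\infty$. Since $Pu^\tau(\tau)=0$, backward integration gives $Pu^\tau(\sigma')=o(1)$. Apply (18) to $v=u^\tau-u^{\sigma'}$ on $[\sigma,\sigma']$. Here $|v(\sigma')|=5R$, while $|v(\sigma)|\le2R$ by (19). We obtain $21R^2\le o(1)$, a contradiction.

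Letting $\tau\to\infty$ along a subsequence gives a solution $u_*$ that is bounded on $[\sigma,\infty)$.

**Step 4: Conclusion.** Let $s_*$ be the seed of $u_*$. By (2) and Fatou's lemma, $\liminf|U_\tau|<\infty$ for almost every seed. Distances between trajectories are nondecreasing, so $s_*$ lies in the basin $F_y(\mathbb R^{m(y)})$.

Let $G$ be a cluster point from Proposition 4.1(i) for $s_*$, and take $a,a'\in V^\perp$. The backward solutions from $u_*(\tau)+a$ and $u_*(\tau)+a'$ stay in a fixed ball. Apply (18), and let first $\tau\to\infty$ and then $\sigma\to\infty$. This gives
$$
d_\infty(G(a),G(a'))=|a-a'|.
$$
The basin therefore contains an isometric copy of $\mathbb R^{d-k}$, so $m(y)\ge d-k$. ∎

### E.5 Proof of Corollary 4.4

(i) The set $\{\underline{\dim}_\mu\le d-1\}$ has Hausdorff dimension at most $d-1$, by the usual covering argument. It is therefore $\mu$-null, and Theorem 4.3(i) gives $m<1$ almost everywhere.

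(ii) The density theorem for sets of finite Hausdorff measure gives $0<\Theta^{*(d-1)}<\infty$ $\mu$-a.e. So $m\le1$. By Theorem 4.3(ii) and (iii), the set $\{m=1\}$ has positive measure exactly when $\mu$ charges a Lipschitz image of $\mathbb R^{d-1}$.

(iii) The map $u\mapsto\Psi_\tau(\rho y+u)$ is $1$-Lipschitz. Averaging over $B(0,\epsilon)$ gives
$$
|x_t^{-1}(ty)-T^{-1}(y)|\le\epsilon+\gamma(B(0,\epsilon))^{-1/2}\,W_2(\nu_{y,t},\nu_y).
$$
Apply Theorem 4.2(iv) and let $\epsilon\downarrow0$. ∎

## Appendix F. Proof of Theorem 5.1

**Domination.** Let $b^c$, $p^c$, $n^c$ and $\Psi^c$ correspond to $\mu_c$. The guided field is $b^w=b^c+(w-1)\nabla\ell$, where $\ell=\log(p^c/p)\le\log(1/\lambda)$. Let $\Phi^w_\tau$ be its flow and $q_\tau$ the density of $\Phi_\tau^w(S)$.

Along a guided trajectory, the three continuity equations give
$$
\frac d{d\tau}\bigl[\log q-w\log p^c+(w-1)\log p\bigr]=-w(w-1)|\nabla\ell|^2.
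$$
This is the density identity of Jiang and Ma (2026), which builds on Skreta et al. (2025). The bracket vanishes at $\tau=-\infty$, so
$$
q_\tau\le\lambda^{1-w}p^c_\tau\le\lambda^{-w}p_\tau.
\tag{20}
$$
The velocity of $e^{-\tau}\Phi^w_\tau(S)$ is $-e^{-\tau}(wn^c-(w-1)n)$. By (20), its mean norm is $O(e^{-\tau})$. Thus $T_w$ exists almost everywhere, and its law is at most $\lambda^{1-w}\mu_c$.

**Matching trajectories.** Let $z_\tau$ be a trajectory of $b^c$ or of $b^w$, with $z_\tau/\rho\to y\in\operatorname{supp}\mu_c$. Every ball around $y$ has positive $\mu_c$-mass. So for each $\epsilon>0$, both posteriors eventually give mass at most $e^{-\epsilon^2\rho^2/3}$ to $\{x:|x-y|\ge\epsilon\}$, uniformly on $B(z_\tau,1)$. On these balls, for large $\tau$,
$$
|b^w-b^c|\le e^{-\delta^2\rho^2/4},\qquad |Db^w|+|Db^c|=o(\rho^2).
$$

Solve the other equation backward from $z_{\tau_1}$. Gronwall's inequality keeps this solution within $e^{-\delta^2\rho^2/5}$ of $z_\tau$ on $[\tau_0,\tau_1]$, where $\tau_0$ does not depend on $\tau_1$. Letting $\tau_1\to\infty$ along a subsequence gives a trajectory with this bound for all large $\tau$. It is unique, since two distinct solutions in these balls can approach each other only at rate $e^{-o(\rho^2)}$.

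We obtain a bijection $H$ from the guided seeds with limit in $\operatorname{supp}\mu_c$ onto the conditional seeds with limit in $\operatorname{supp}\mu_c$. It satisfies
$$
T_w=T_c\circ H,\qquad H=\lim_{\tau\to\infty}\Psi^c_\tau\circ\Phi^w_\tau.
$$
Hence $H$ is Borel, and (20) gives $H_\#\gamma=h\gamma$ with $h\le\lambda^{1-w}$.

Set $F^w_y=H^{-1}\circ F^c_y$, which proves (i). Disintegrating $h\gamma$ over $T_c$ and using Theorem 4.2(i) proves (ii), with $h_y$ proportional to $h\circ F^c_y$. ∎

## References

- J. Azzam and X. Tolsa. Characterization of $n$-rectifiability in terms of Jones' square function: Part II. *Geom. Funct. Anal.* 25, 2015.
- U. Biccari, J. Huang, K. Liu, and E. Zuazua. Late-time dynamics of flow matching: Distance geometry and learning. arXiv:2611.27653, 2026.
- J.-F. Cai, Z. Su, and C. Wang. Particle dynamics of flow matching and classifier-free guidance from a stagewise geometry perspective. arXiv:2609.06947, 2026.
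- J. Ho and T. Salimans. Classifier-free diffusion guidance. *NeurIPS Workshop on Deep Generative Models*, 2021.
- J. Jacod and J. Mémin. Sur un type de convergence intermédiaire entre la convergence en loi et la convergence en probabilité. *Séminaire de Probabilités XV*, 1981.
- E. Jiang and Z. Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725, 2026.
- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354, 2012.
- A. V. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. *Theory Probab. Appl.* 57, 2013.
- H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.* 133, 2022.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.
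- X. Liu, C. Gong, and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.
- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.
- R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80, 1995.
- D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. In *Geometric Aspects of Functional Analysis*, Springer, 2023.
- E. Pierret, J. Hertrich, S. Hurault, and J. Delon. Tessellations of semi-discrete flow matching. arXiv:2605.07513, 2026.
- M. Skreta et al. Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. *ICML*, 2025.
- J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.
- X. Tolsa. Characterization of $n$-rectifiability in terms of Jones' square function: Part I. *Calc. Var. Partial Differential Equations* 54, 2015.
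- Z. Wan, Q. Wang, G. Mishne, and Y. Wang. Elucidating flow matching ODE dynamics with respect to data geometries and denoisers. arXiv:2412.18730, 2025.
- Y. Wu and S. Verdú. MMSE dimension. *IEEE Trans. Inform. Theory* 57, 2011.
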